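# The Critical Weight of Smooth Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth adversarial loss adds to a standard surrogate loss a penalty, with weight $\nu$, on the change of the scores under attack. The existing theory takes $\nu$ to be at least the Lipschitz constant of the auxiliary function $\Phi$. We ask whether $\nu$ has a correct value. For the smooth max loss with convex $\Phi$, there is exactly one, $\nu_*=|\Phi'(0)|$, whatever the distribution, the attack radius and the number of classes. At this weight, we prove an $\mathcal H$-consistency bound without minimizability gaps, in which a tie counts as half an error. At weight $\lambda\nu_*$, the worst-case ratio to the optimal adversarial error is exactly $\max\{\lambda,1/\lambda\}$. The same value is a computational threshold. With three or more classes, unrestricted empirical minimization reduces to a convex program for $\nu\le\nu_*$ and is NP-hard to approximate for every $\nu>\nu_*$. For the logistic function at weight $\nu_*$, we show that the mean confidence on clean, unlabeled inputs estimates the optimal robust accuracy, with a sharp Pinsker-type bound. Finally, we prove that the smooth sum and constrained losses have no correct weight, even when it is tuned to the distribution.

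## 1 INTRODUCTION

Robust classifiers are often trained by minimizing a clean loss plus a penalty on instability. The weight of the penalty is usually treated as a hyperparameter that trades clean accuracy for robust accuracy (Zhang et al., 2019).

Awasthi et al. (2023) derived such objectives from a Lipschitz inequality. Their *smooth adversarial losses* come in max, sum and constrained families, and Mao et al. (2023) added a comp-sum family. The derivation requires a weight $\nu$ at least as large as the Lipschitz constant $\mu$ of the auxiliary function. The resulting guarantee compares the smooth risk with the best risk of a different, smaller loss. Its right-hand side therefore need not vanish when the smooth risk is minimized.

More is known about supremum-based losses. In binary classification, no convex margin loss is consistent (Meunier et al., 2022), the consistent margin losses have been characterized (Frank and Niles-Weed, 2023), and excess risk bounds are available (Frank, 2025). Frank lists multi-class bounds as an open problem; those of Awasthi et al. (2023) contain minimizability gaps. The closest result on penalized objectives is due to Bungert et al. (2023). They showed that the binary adversarial problem has an exact convex relaxation, consisting of an absolute loss and a nonlocal total variation (see also Bungert and Schmitt, 2026). That total variation is the binary smooth adversarial penalty.

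These results leave the role of the weight open. Is there a weight at which a smooth adversarial loss solves the adversarial problem? What changes as $\nu$ passes through it?

We show that the max family has exactly one such weight, $\nu_*=|\Phi'(0)|$. For the logistic function, this is half of the smallest weight that the Lipschitz derivation allows. Table 1 summarizes the three regimes.

Table 1: The smooth max loss with $\nu=\lambda\nu_*$. Ties count as half an error.

| | $0<\lambda<1$ | $\lambda=1$ | $\lambda>1$ |
|---|---|---|---|
| Worst-case ratio to the optimal adversarial error | $1/\lambda$ | $1$ | $\lambda$ |
| Empirical minimization, three or more classes | convex program | convex program | NP-hard to approximate |

After fixing notation in Section 2, we identify the critical weight in Section 3 and give the consistency results in Section 4. Section 5 relates confidence to robust accuracy, and Section 6 establishes the computational threshold. Section 7 treats the other two families.

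## 2 PRELIMINARIES

Let $\mathcal X\subseteq\mathbb R^d$ be closed, let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and let $B(x)=\{x'\in\mathcal X:\|x-x'\|\le\gamma\}$ with $\gamma>0$. A hypothesis is a bounded Borel map $h:\mathcal X\to\mathbb R^c$, with coordinates $h(x,y)$. We write $\mathcal H_{\rm all}$ for the set of all hypotheses and $e_y$ for the $y$th basis vector. The clean and robust margins are
$$\rho_h(x,y)=h(x,y)-\max_{y'\ne y}h(x,y'),\qquad \tilde\rho_h(x,y)=\inf_{x'\in B(x)}\rho_h(x',y).$$
The difference between the two largest scores is $\mathrm{gap}_h(x)=\max_y\rho_h(x,y)$. Expectations are over a distribution on $\mathcal X\times\mathcal Y$, completed so that $\tilde\rho_h$ is measurable.

The adversarial error is $\mathcal R_{\ell_\gamma}(h)=\mathbb P[\tilde\rho_h\le0]$, with infimum $\mathcal R^*_{\ell_\gamma,\mathcal H}$ over a set $\mathcal H$. This agrees with the usual definition when $h$ is continuous or takes finitely many values. A classifier $f:\mathcal X\to\mathcal Y$ is identified with $x\mapsto e_{f(x)}$.

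We call $\mathcal H$ a *lattice* if $\mathcal H=\mathcal F^c$ for a vector space $\mathcal F$ that contains the constants and is closed under pointwise maximum. Examples are $\mathcal H_{\rm all}$, the bounded continuous hypotheses, and the ReLU networks of unrestricted size on top of a fixed bounded feature map.

Throughout, $\Phi:\mathbb R\to\mathbb R_+$ is convex, non-increasing and differentiable at $0$, with $\Phi'(0)<0$. The condition at $0$ is the standard calibration condition (Bartlett et al., 2006). The smooth max loss of Awasthi et al. (2023) has risk
$$\mathcal R_\nu(h)=\mathbb E\big[\Phi(\rho_h)+\nu(\rho_h-\tilde\rho_h)\big].$$
We allow every $\nu\ge0$ and write $\Delta_\nu(h)=\mathcal R_\nu(h)-\inf_{\mathcal H}\mathcal R_\nu$.

## 3 THE CRITICAL WEIGHT

### 3.1 Motivation

Ties obstruct exact consistency at every weight, for the reason found by Meunier et al. (2022). Take a single input with two equally likely labels, and let $g$ predict both labels within its ball. The sequence $g/n$ minimizes $\mathcal R_\nu$, but its adversarial error is $1$ and the optimum is $1/2$.

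We therefore count a tie as half an error. Let $\mathrm{clip}$ be the projection onto $[-1,1]$, and set
$$r_\tau(t)=\tfrac12\big(1-\mathrm{clip}(t/\tau)\big)\quad(\tau>0),\qquad r_0(t)=\mathbb 1_{t<0}+\tfrac12\mathbb 1_{t=0}.$$
For $\lambda\ge0$, define
$$\mathcal A^\tau_\lambda(h)=\mathbb E\big[(1-\lambda)\,r_\tau(\rho_h)+\lambda\, r_\tau(\tilde\rho_h)\big],\qquad \mathcal A_\lambda=\mathcal A_\lambda^0,\qquad \mathcal A^*_{\lambda,\mathcal H}=\inf_{\mathcal H}\mathcal A_\lambda .$$
Thus $\mathcal A_0$ is the clean error and $\mathcal A_1$ the robust error, both with ties halved. In particular, $\mathcal A_1\le\mathcal R_{\ell_\gamma}\le2\mathcal A_1$.

**Definition 1 (consistency up to ties).** *A surrogate is $\mathcal H$-consistent up to ties if, for every distribution and every minimizing sequence $(h_n)$ of its risk in $\mathcal H$, there are $\tau_n\ge 0$ with $\tau_n\to0$ and $\limsup_n\mathcal A_1^{\tau_n}(h_n)\le\mathcal R^*_{\ell_\gamma,\mathcal H}$.*

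Ordinary $\mathcal H$-consistency implies this property, so our negative results rule out both.

### 3.2 A Convex Reformulation

Set
$$\nu_*=-\Phi'(0),\qquad\lambda=\nu/\nu_*,\qquad G(t)=\Phi(t)-\Phi(0)+\nu_*t .$$
The function $G$ is convex and non-negative, and $\overline G(\tau)=\max\{G(\tau),G(-\tau)\}$ is $o(\tau)$ as $\tau\to0$. The risk decomposes as
$$\mathcal R_\nu(h)=\Phi(0)+\mathbb E[G(\rho_h)]-\nu_*\Lambda_\lambda(h),\qquad \Lambda_\lambda(h)=\mathbb E\big[(1-\lambda)\rho_h+\lambda\tilde\rho_h\big].\tag{1}$$
Near the decision boundary, $G$ is negligible. The remaining term rewards only the robust margin when $\lambda=1$. When $\lambda>1$, it also rewards a *smaller* clean margin.

For $c\ge3$, the risk is in general not convex in $h$. Up to the critical weight, a change of variables removes this difficulty. Every margin vector $\rho_h(x,\cdot)$ lies in the convex cone
$$K=\{u\in\mathbb R^c: u_y+u_{y'}\le0\text{ for all }y\ne y'\}.$$
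For bounded Borel $u:\mathcal X\to K$, define the convex functional
$$\mathcal J(u)=\mathbb E\Big[\Phi(u(x,y))+\nu\Big(u(x,y)-\inf_{x'\in B(x)}u(x',y)\Big)\Big].$$
Let $u_+$ denote the coordinatewise positive part of $u$.

**Lemma 2 (hidden convexity).** *For every $h$, $\mathcal R_\nu(h)=\mathcal J(\rho_h)$. If $\nu\le\nu_*$, then $\mathcal R_\nu(u_+)\le\mathcal J(u)$ for every $u$.*

Appendix A contains the proof.

## 4 $\mathcal H$-CONSISTENCY GUARANTEES

Our bounds are expressed through
$$\epsilon_\tau(h)=\frac{\Delta_\nu(h)+\overline G(\tau)}{2\nu_*\tau}.$$
Along a minimizing sequence, $\epsilon_{\tau_n}(h_n)\to0$ for $\tau_n=\sqrt{\Delta_\nu(h_n)}+1/n$. For the hinge function, $\epsilon_1=\Delta_\nu/2$. For the logistic function $\ln(1+e^{-t})$, we have $\nu_*=1/2$ and $G(t)\le t^2/8$, so $\tau=\sqrt{8\Delta_\nu}$ gives $\epsilon_\tau\le\sqrt{\Delta_\nu/2}$.

**Theorem 3 ($\mathcal H$-consistency bound).** *Let $\mathcal H$ be a lattice, and assume that $\nu\le\nu_*$ or $c=2$. For every distribution, $h\in\mathcal H$ and $\tau>0$,*
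$$\mathcal A^\tau_\lambda(h)-\mathcal A^*_{\lambda,\mathcal H}\le\epsilon_\tau(h).$$

The proof, in Appendix B, shrinks all margins of $h$ by $\tau$ and then adds a competitor at scale $\tau$. It never conditions on $x$, which is why no minimizability gap appears.

Two special cases have close precedents. For binary exact minimizers, the statement is a version of the level-set principle of total variation denoising (Chambolle, 2005), applied to the functional of Bungert et al. (2023). Without an adversary, Ramaswamy et al. (2018) showed that the max hinge loss is consistent for abstention at cost $1/2$.

Letting $\tau\to0$ shows that every minimizer of $\mathcal R_\nu$ minimizes $(1-\lambda)\mathcal A_0+\lambda\mathcal A_1$. Weights in $(0,\nu_*)$ therefore give Pareto-optimal pairs of clean and robust errors.

In the binary case, the trade-off ends at $\nu_*$. Let $h_*$ and $h$ be minimizers for $\nu_*$ and for some $\nu>\nu_*$. Their optimality gives
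$$(\lambda-1)\big(\mathcal A_0(h)-\mathcal A_0(h_*)\big)\ge\lambda\big(\mathcal A_1(h)-\mathcal A_1(h_*)\big)\ge0,$$
so the larger weight improves neither error.

The next result returns to the ordinary adversarial error.

**Corollary 4 (guarantees for the adversarial 0/1 loss).** *Let $\mathcal H$ be a lattice, $\nu=\nu_*$, $h\in\mathcal H$ and $\tau>0$.*

1. *For every $c$, $\ \mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le\epsilon_\tau(h)+\frac12\mathbb P[-\tau<\tilde\rho_h\le0]$.*
2. *If $c=2$, some bias $b\in[-\tau,\tau]$ satisfies $\mathcal R_{\ell_\gamma}(h+be_1)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le\epsilon_\tau(h)$. Moreover, $\mathcal A^*_{1,\mathcal H}=\mathcal R^*_{\ell_\gamma,\mathcal H}$.*
3. *Let $\mathcal H=\mathcal H_{\rm all}$. Given a Borel classifier $f$, let $f_b$ follow $h$ where $\mathrm{gap}_h>b$ and follow $f$ elsewhere. Some $b\in[0,\tau]$ satisfies $\mathcal R_{\ell_\gamma}(f_b)\le\mathcal R_{\ell_\gamma}(f)+2\epsilon_\tau(h)$ for all $f$.*

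By part 3, the confident predictions of a near-minimizer can always be completed to a nearly optimal robust classifier. This is a quantitative analogue of persistency for vertex cover (Nemhauser and Trotter, 1975). Its proof, also in Appendix B, adapts the exchange argument for $k$-submodular relaxations (Gridchyn and Kolmogorov, 2013).

We can also determine exactly what any other weight loses.

**Theorem 5 (the price of a non-critical weight).** *Let $c\ge2$, $\lambda>0$ and $\alpha_\lambda=\max\{\lambda,1/\lambda\}$. For every lattice, distribution, $h\in\mathcal H$ and $\tau>0$,*
$$\mathcal A_1^\tau(h)\le\alpha_\lambda\big(\mathcal R^*_{\ell_\gamma,\mathcal H}+\epsilon_\tau(h)\big).$$
*Conversely, let $\lambda\ne1$ and $1<\alpha<\alpha_\lambda$. There are a three-point distribution on $\mathbb R$ and $\tau_0>0$ such that every minimizing sequence in $\mathcal H_{\rm all}$ eventually satisfies*
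$$\mathbb P[\tilde\rho_{h_n}\le-\tau_0]\ge\alpha\,\mathcal R^*_{\ell_\gamma,\mathcal H_{\rm all}}>0.$$
*Hence, on $\mathbb R^d$, the smooth max loss is $\mathcal H_{\rm all}$-consistent up to ties if and only if $\nu=\nu_*$.*

See Appendix C for the proof. For the logistic function, every weight $\nu\ge\mu$ loses a factor of at least $2$ in the worst case.

## 5 CONFIDENCE AND ROBUST ACCURACY

In standard binary classification, the mean confidence of the optimal logistic model is the Bayes accuracy. This identity underlies the estimator of Ishida et al. (2023). Robustly trained models are known to be less confident than standard ones (Grabinski et al., 2022). For the smooth max loss, we can say exactly what their confidence measures.

Let $\sigma(t)=1/(1+e^{-t})$ and $\mathrm{Conf}(h)=\mathbb E[\sigma(\mathrm{gap}_h(x))]$. This is the mean softmax confidence computed from the two largest scores. It involves neither labels nor attacks.

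**Theorem 6 (confidence estimates robust accuracy).** *Let $\mathcal H$ be a lattice, $\Phi(t)=\ln(1+e^{-t})$ and $\nu=\lambda/2\le1/2$. For every distribution and $h\in\mathcal H$,*
$$\big|\mathrm{Conf}(h)-(1-\mathcal A^*_{\lambda,\mathcal H})\big|\le\sqrt{\Delta_\nu(h)/2},$$
*and the constant cannot be improved. In particular, for $c=2$ and $\nu=1/2$,*
$$\big|\mathrm{Conf}(h)-(1-\mathcal R^*_{\ell_\gamma,\mathcal H})\big|\le\sqrt{\Delta_\nu(h)/2}.$$

We prove this in Appendix D. For $\nu=0$, $c=2$ and $\mathcal H_{\rm all}$, it follows from Pinsker's inequality.

At the critical weight, an exact minimizer satisfies $\mathrm{Conf}(h)=1-\mathcal A_1(h)$ for every number of classes. Its confidence falls short of its clean accuracy by exactly the accuracy that it loses under attack. Note that $\Delta_\nu$ refers to the exact inner optimization, so the theorem does not certify a model trained against a weak attack.

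## 6 ALGORITHM AND HARDNESS

We now minimize the empirical risk $\widehat{\mathcal R}_\nu$ over $\mathcal H_{\rm all}$. The input is a labeled sample of rational points in $\mathcal X=\mathbb R^d$, and $d$ is part of the input. The norm is $\ell_\infty$ and $\gamma$ is a fixed rational number.

**Theorem 7 (computational threshold).** *Fix $\Phi$, $\nu$ and $c$.*

1. *If $\nu\le\nu_*$ or $c=2$, then for every fixed $\varepsilon>0$, an $\varepsilon$-minimizer of $\widehat{\mathcal R}_\nu$ can be computed in polynomial time.*
2. *If $\nu>\nu_*$ and $c\ge3$, then for some $\varepsilon>0$ it is NP-hard to distinguish $\inf\widehat{\mathcal R}_\nu=\Phi(0)$ from $\inf\widehat{\mathcal R}_\nu\le\Phi(0)-\varepsilon$.*

Above the critical weight, it is thus hard even to tell whether any hypothesis improves on $h=0$.

The reduction, in Appendix E, uses the change of sign in (1). At an input where every label loses to the attack, a weight above $\nu_*$ makes a three-way tie more expensive than a two-way tie. The input must then reject one of three labels, and these choices encode a vertex cover.

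## 7 ANALYSIS OF SUM AND CONSTRAINED LOSSES

The other two families of Awasthi et al. (2023) have the form
$$L(h(x),y)+\nu\sup_{x'\in B(x)}N_y\big(h(x')-h(x)\big).$$
For the sum loss, which defines their PSAL objective,
$$L(u,y)=\sum_{y'\ne y}\Phi(u_y-u_{y'}),\qquad N_y(u)=\|(u_y-u_{y'})_{y'\ne y}\|_2.$$
For the constrained loss, the scores sum to zero and
$$L(u,y)=\sum_{y'\ne y}\Phi(-u_{y'}),\qquad N_y(u)=\|(u_{y'})_{y'\ne y}\|_2.$$

**Theorem 8 (negative result for sum and constrained losses).** *Let $c\ge2$ and let $\Phi$ be Lipschitz. For either family, there are a five-point distribution on $\mathbb R$ and $\tau_0>0$ with the following property. For every $\nu\ge0$, every minimizing sequence eventually satisfies*
$$\mathcal A_1^\tau(h_n)\ge\tfrac54\,\mathcal R^*_{\ell_\gamma,\mathcal H_{\rm all}}>0\qquad\text{for all }\tau\in[0,\tau_0].$$

One distribution defeats all weights, so cross-validation cannot help. The proof, in Appendix F, exploits the fact that a norm also penalizes changes toward the correct label. A misclassified input then spreads its wrong prediction over its whole ball.

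## 8 CONCLUSION

The smooth max loss has a distribution-free critical weight $|\Phi'(0)|$. It is the only weight that is consistent up to ties. With three or more classes, it is also the largest tractable weight unless P = NP. For the logistic function, it is the weight at which clean confidence measures robust accuracy.

Our analysis assumes a convex auxiliary function and a lattice of hypotheses. It does not cover networks of a fixed size, or the squared penalty used in the experiments of Awasthi et al. (2023). We have not tested how closely trained networks follow Theorem 6.

## A PROPERTIES OF MARGINS

*Proof of Lemma 2.* The first claim holds by definition. For the second, a vector $u\in K$ has at most one positive coordinate. If $u_y>0$, the margin of $y$ in $u_+$ equals $u_y$. Otherwise it equals $-\max_{y'\ne y}(u_{y'})_+$, which lies in $[u_y,0]$.

Hence $\tilde\rho_{u_+}(x,y)\ge\inf_{x'\in B(x)}u(x',y)$. The remaining part of the loss is
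$$\Phi(t)+\nu t=\Phi(0)+G(t)-\nu_*(1-\lambda)t,$$
which is non-increasing on $(-\infty,0]$ when $\lambda\le1$. So this part does not increase either. ∎

Let $\psi:\mathbb R\to\mathbb R$ be odd, non-decreasing, continuous and piecewise affine with finitely many pieces. Define
$$h^\psi(x,y)=\psi\Big(h(x,y)-\max_{y'}h(x,y')\Big).$$
A lattice is closed under $h\mapsto h^\psi$, because $\psi$ is a linear combination of $1$, $t$ and functions $(t-a)_+$. We mainly use the soft threshold $s_\tau(t)=\mathrm{sign}(t)(|t|-\tau)_+$. Let $\mathcal H_1$ be the set of hypotheses in $\mathcal H$ whose scores lie in $[-1,0]$.

**Lemma 9.** *Let $\mathcal H$ be a lattice, $h,g\in\mathcal H$, $\lambda\ge0$ and $\tau>0$.*

- *(a) If $y\ne y'$ and $B(x)\cap B(x')\ne\emptyset$, then $\tilde\rho_h(x,y)+\tilde\rho_h(x',y')\le0$. If $t+t'\le0$, then $r_\tau(t)+r_\tau(t')\ge1$, and likewise for $r_0$.*
- *(b) We have $\tilde\rho_{h+g}\ge\tilde\rho_h+\tilde\rho_g$ and $\rho_{h+g}\ge\rho_h+\rho_g$, the latter with equality if $c=2$. If $g\in\mathcal H_1$, then $|\rho_{h+\tau g}-\rho_h|\le\tau$.*
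- *(c) We have $\rho_{h^\psi}=\psi(\rho_h)$ and $\tilde\rho_{h^\psi}=\psi(\tilde\rho_h)$.*
- *(d) We have $\Lambda_\lambda(h^{s_\tau})=\Lambda_\lambda(h)-\tau(1-2\mathcal A^\tau_\lambda(h))$ and $\mathcal A_\lambda^\tau(h)=\frac1\tau\int_0^\tau\mathcal A_\lambda(h^{s_b})\,db$.*
- *(e) We have $\sup_{g\in\mathcal H_1}\Lambda_\lambda(g)\ge1-2\mathcal A^*_{\lambda,\mathcal H}$.*

*Proof.* (a) Evaluate both margins at a common point of the balls. Also, $r_\tau$ is non-increasing and $r_\tau(t)+r_\tau(-t)=1$.

(b) A margin is the minimum of the $c-1$ linear forms $h(x,y)-h(x,y')$. Adding $\tau g$ with $g\in\mathcal H_1$ changes each form by at most $\tau$.

(c) If $y$ has a top score, its new margin is $0-\psi(-\rho_h)$. Otherwise it is $\psi(\rho_h)-0$. Both equal $\psi(\rho_h)$. A continuous non-decreasing function commutes with infima.

(d) Use (c) with the identities $t-s_\tau(t)=\tau(1-2r_\tau(t))$ and $r_\tau(t)=\frac1\tau\int_0^\tau r_0(s_b(t))\,db$.

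(e) For $\psi(t)=\mathrm{clip}(t/b)$, we have $g^\psi\in\mathcal H_1$ and $\Lambda_\lambda(g^\psi)=1-2\mathcal A_\lambda^b(g)$. Let $b\to0$, use bounded convergence, and optimize over $g\in\mathcal H$. ∎

## B PROOFS OF THEOREM 3 AND COROLLARY 4

*Proof of Theorem 3.* Fix $g\in\mathcal H_1$ and let $h'=h^{s_\tau}+\tau g\in\mathcal H$. By Lemma 9(b,c), $|\rho_{h'}-s_\tau(\rho_h)|\le\tau$. Thus $\rho_{h'}$ lies in the convex hull of $\{\rho_h,-\tau,\tau\}$. Since $G$ is convex and non-negative, $G(\rho_{h'})\le G(\rho_h)+\overline G(\tau)$.

We combine this with (1) and $\mathcal R_\nu(h')\ge\mathcal R_\nu(h)-\Delta_\nu(h)$. For every $\lambda\ge0$ and every $c$, we obtain
$$\Lambda_\lambda(h')-\Lambda_\lambda(h)\le2\tau\,\epsilon_\tau(h).\tag{2}$$
If $\lambda\le1$ or $c=2$, Lemma 9(b,d) gives
$$\Lambda_\lambda(h')-\Lambda_\lambda(h)\ge\tau\big(\Lambda_\lambda(g)-1+2\mathcal A_\lambda^\tau(h)\big).$$
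Take the supremum over $g$ and apply Lemma 9(e). ∎

*Proof of Corollary 4.* Part 1 follows from Theorem 3, the inequality $\mathcal A^*_{1,\mathcal H}\le\mathcal R^*_{\ell_\gamma,\mathcal H}$, and $\mathbb 1_{t\le0}\le r_\tau(t)+\frac12\mathbb 1_{-\tau<t\le0}$.

For part 2, adding $be_1$ shifts the robust margin by $b$ or by $-b$, according to the label. The average of $\mathcal R_{\ell_\gamma}(h+be_1)$ over $b\in[-\tau,\tau]$ is therefore $\mathcal A_1^\tau(h)$, and the bound follows. This also shows that $\mathcal R^*_{\ell_\gamma,\mathcal H}\le\mathcal A_1^\tau(h)$ for all $h$ and $\tau$. Letting $\tau\to0$ gives the equality.

For part 3, Lemma 9(d) provides $b\in[0,\tau]$ with $\mathcal A_1(h^{s_b})\le\mathcal A_1^\tau(h)$. Given $f$, set $g(x)=e_{f(x)}$ if $\rho_h(x,f(x))>b$, and $g(x)=0$ otherwise. Fix $(x,y)$, and let $\ell(f)$ indicate that $f$ differs from $y$ somewhere on $B(x)$. We claim that
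$$\ell(f_b)+2r_0(\tilde\rho_g)\le\ell(f)+2r_0(s_b(\tilde\rho_h)).$$

- If $\tilde\rho_h>b$, then $\ell(f_b)=0$ and $\tilde\rho_g\ge0$. Moreover, $\tilde\rho_g=1$ when $\ell(f)=0$. The left side is thus at most $\ell(f)$.
- If $|\tilde\rho_h|\le b$, no wrong label has margin above $b$ anywhere on $B(x)$. Hence $\ell(f_b)\le\ell(f)$ and $\tilde\rho_g\ge0$. The left side is at most $\ell(f)+1$.
- If $\tilde\rho_h<-b$, the right side is $\ell(f)+2$. The left side is at most $3$. It is at most $2$ when $\ell(f)=0$, since then $\tilde\rho_g\ge0$.

Taking expectations and applying Theorem 3,
$$\mathcal R_{\ell_\gamma}(f_b)-\mathcal R_{\ell_\gamma}(f)\le2\big(\mathcal A_1(h^{s_b})-\mathcal A_1(g)\big)\le2\epsilon_\tau(h).\qquad∎$$

## C PROOF OF THEOREM 5

**Upper bound.** The quantity $\mathcal A^\tau_\lambda(h)$ is non-decreasing in $\lambda$. For $\lambda\le1$, Theorem 3 gives
$$\lambda\mathcal A_1^\tau(h)\le\mathcal A^\tau_\lambda(h)\le\mathcal A^*_{1,\mathcal H}+\epsilon_\tau(h).$$
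For $\lambda>1$, take $h'$ as in Appendix B and use $\rho_{h'}\le s_\tau(\rho_h)+\tau$ in the clean term. This yields
$$\Lambda_\lambda(h')\ge\Lambda_\lambda(h^{s_\tau})+\tau\big(1-\lambda+\lambda\Lambda_1(g)\big).$$
By (2) and Lemma 9(d,e), $\mathcal A_1^\tau(h)\le\mathcal A_\lambda^\tau(h)\le\lambda\mathcal A^*_{1,\mathcal H}+\epsilon_\tau(h)$. Both cases imply the stated bound.

**Lower bound.** We use inputs $x_1=-\gamma$, $x_2=0$ and $x_3$, with labels $1,1,2$ and masses $w_1,w_2,w_3$. Let $p_i=r_\tau(\rho_h)$ and $q_i=r_\tau(\tilde\rho_h)$ at the $i$th example, so that $0\le p_i\le q_i\le1$.

*Case $\lambda<1$.* Take $x_3=\gamma$, $w_1>w_3$ and $w_2=(\alpha-1)w_3$. Then $(1-\lambda)w_3>\lambda w_2$. The optimal adversarial error is $w_3$, attained by the constant label $1$.

The balls of $x_1$ and $x_3$ meet, so $q_1+q_3\ge1$. Since $x_3\in B(x_2)$, also $q_2+p_3\ge1$. Therefore
$$\mathcal A_\lambda^\tau(h)\ge\lambda(w_2+w_3)+\lambda(w_1-w_3)(1-q_3)+\big((1-\lambda)w_3-\lambda w_2\big)(1-q_2).$$
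The classifier that predicts $2$ only at $x_3$, and $1$ elsewhere, has $\mathcal A_\lambda=\lambda(w_2+w_3)$. By Theorem 3, $1-q_2$ and $1-q_3$ are at most a constant times $\epsilon_\tau(h)$.

Recall that $\overline G(\tau)=o(\tau)$. For a small fixed $\tau$, every minimizing sequence thus eventually has $q_2,q_3\ge3/4$. Both robust margins are then at most $-\tau/2$, and the two examples have total mass $\alpha w_3$.

*Case $\lambda>1$.* Take $x_3=2\gamma$, $w_3=\alpha w_2$ and $w_1\ge(\lambda-1)w_2$. The optimal adversarial error is $w_2$, attained by predicting $2$ on $[\gamma,\infty)$ and $1$ elsewhere. Here $q_1\ge p_2$ and $q_2+q_3\ge1$, so
$$\mathcal A^\tau_\lambda(h)\ge w_1q_1+w_2\big(\lambda q_2-(\lambda-1)p_2\big)+w_3q_3\ge w_3+(\lambda w_2-w_3)(1-q_3).$$
The constant label $1$ has $\mathcal A_\lambda=w_3$. If $c=2$, Theorem 3 shows as before that the third robust margin is eventually at most $-\tau/2$. That example has mass $\alpha w_2$.

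For $c\ge3$, we reduce to the binary case. Given $h$, let $k(x)=\rho_h(x,1)$ on $B(x_1)\cup B(x_2)$ and $k(x)=-\rho_h(x,2)$ elsewhere. At the three examples, the binary hypothesis $(k,0)$ has the same clean margins as $h$, and robust margins at least as large. Conversely, a binary hypothesis with score difference $k$ has the same risk as $(k_+,(-k)_+,0,\dots,0)$. Minimizing sequences thus map to binary minimizing sequences, and the conclusion carries over.

In $\mathbb R^d$, place the three inputs on a line at the same distances. The argument uses only which balls meet and which inputs they contain, so it is unchanged. ∎

## D PROOF OF THEOREM 6

The hypothesis $(\rho_h)_+\in\mathcal H$ has the same gap as $h$, and by Lemma 2 its risk is no larger. We may therefore replace $h$ by it. Then $|\rho_h(x,y)|=\mathrm{gap}_h(x)$ for every $y$.

Write $C=\mathrm{Conf}(h)$ and $\Delta=\Delta_\nu(h)$. Since $G'=\sigma-\frac12$, we have $\mathbb E|G'(\rho_h)|=C-\frac12$ and $G''\le\frac14$.

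For $g\in\mathcal H_1$ and $\tau>0$, equation (1), Lemma 9(b) and Taylor's theorem give
$$-\Delta\le\mathcal R_\nu(h+\tau g)-\mathcal R_\nu(h)\le\tau\big(C-\tfrac12\big)+\tfrac{\tau^2}8-\tfrac\tau2\Lambda_\lambda(g).$$
By Lemma 9(e), $1-\mathcal A^*_{\lambda,\mathcal H}-C\le\Delta/\tau+\tau/8$.

In the other direction, $s_\tau(t)$ minimizes $G$ over $[t-\tau,t+\tau]$. Hence $G(s_\tau(t))\le G(t)-\tau|G'(t)|+\tau^2/8$. By Lemma 9(d),
$$-\Delta\le\mathcal R_\nu(h^{s_\tau})-\mathcal R_\nu(h)\le-\tau\big(C-\tfrac12\big)+\tfrac{\tau^2}8+\tfrac\tau2\big(1-2\mathcal A^\tau_\lambda(h)\big).$$
The integral formula in Lemma 9(d) shows that $\mathcal A_\lambda^\tau(h)\ge\mathcal A^*_{\lambda,\mathcal H}$. Thus $C-1+\mathcal A^*_{\lambda,\mathcal H}\le\Delta/\tau+\tau/8$.

The infimum of $\Delta/\tau+\tau/8$ over $\tau>0$ is $\sqrt{\Delta/2}$, which proves the bound. The binary statement follows from part 2 of Corollary 4.

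For sharpness, take one input with equally likely labels $1$ and $2$, and let $h=te_1$ with $t\downarrow0$. The left side is $\sigma(t)-\frac12\sim t/4$, while $\Delta=G(t)\sim t^2/8$. ∎

## E PROOF OF THEOREM 7

### E.1 The Algorithm

Let the sample be $(x_i,y_i)_{i\le m}$. Choose a positive integer $T$ with $\Phi(T)\le\inf\Phi+\varepsilon/2$. By Lemma 9(c), all margins can be clipped to $[-T,T]$. This raises the clean loss by at most $\varepsilon/2$ and does not raise the penalty.

Take variables $u_i\in K\cap[-T,T]^c$ and $t_i\in[-T,T]$, with $u_i=u_j$ whenever $x_i=x_j$. If $c=2$, also require $u_{i,1}+u_{i,2}=0$. Minimize
$$\frac1m\sum_{i=1}^m\big[\Phi(u_{i,y_i})+\nu(u_{i,y_i}-t_i)\big]$$
subject to
$$t_i\le u_{j,y_i}\ \text{ if }\|x_i-x_j\|\le\gamma,\qquad t_i+t_j\le0\ \text{ if }y_i\ne y_j\text{ and }\|x_i-x_j\|\le2\gamma .$$
The margins of a clipped hypothesis form a feasible point whose value is its risk.

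Conversely, given a feasible point, set $h(x_j)=(u_j)_+$. At any other $x$, choose $i$ with the largest $t_i$ among those with $x\in B(x_i)$, and set $h(x)=(t_i)_+e_{y_i}$. If there is no such $i$, set $h(x)=0$. The constraints give $\tilde\rho_h(x_i,y_i)\ge t_i$.

If $\nu\le\nu_*$, the proof of Lemma 2 now bounds $\widehat{\mathcal R}_\nu(h)$ by the objective value. If $c=2$, the same holds because $(u_j)_+$ has margin vector exactly $u_j$.

Finally, approximate $\nu$ by a rational number, and $\Phi$ on $[-T,T]$ by a maximum of finitely many rational affine functions, so that the objective changes by at most $\varepsilon/4$. These choices do not depend on the sample. The result is a linear program of polynomial size. ∎

### E.2 Hardness

**Removing $\Phi$.** Let $\kappa=\lambda-1>0$. Define the *cost* of an example as $-\tilde\rho_h+\kappa(\rho_h-\tilde\rho_h)$, which is at least $-\tilde\rho_h$. Let $\mathrm{cost}(h)$ be the total over the sample. By (1),
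$$\widehat{\mathcal R}_\nu(h)=\Phi(0)+\mathbb E[G(\rho_h)]+\nu_*\,\mathrm{cost}(h)/m.\tag{3}$$

For $b>0$, let $g_b(x,y)=\mathbb 1_{\rho_h(x,y)\ge-b}$. Its margin is $\chi_b(\rho_h)$, where $\chi_b(t)=\mathbb 1_{t>b}-\mathbb 1_{t<-b}$. Its robust margin is $\chi_b(\tilde\rho_h)$ unless $b=|\tilde\rho_h|$. Since $\int_0^\infty\chi_b(t)\,db=t$, we get
$$\mathrm{cost}(h)=\int_0^\infty\mathrm{cost}(g_b)\,db.$$
Consequently, if all $\{0,1\}$-valued hypotheses have non-negative cost, then $\inf\widehat{\mathcal R}_\nu=\Phi(0)$.

**The source problem.** For some $\delta>0$, the following is NP-hard (Berman and Karpinski, 1999; Chlebík and Chlebíková, 2006). Given a cubic graph with $n$ edges and an integer $k\le n$, decide whether its smallest vertex cover has size at most $k-\delta n$ or at least $k$.

Replace each edge by a path with three edges. This adds exactly $n$ to the optimum (Poljak, 1974) and gives an explicit proper coloring with colors $1,2,3$. Complete each new edge to a triple by adding a private vertex of the missing color. The smallest set that meets all triples has the same size as the smallest vertex cover.

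After renaming $n$, $k$ and $\delta$, we have the same gap problem for hitting $n$ triples. Each triple has one vertex of each color, and there are at most $3n$ vertices.

**The sample.** Let $M=\lceil1/\kappa\rceil$ and $Q=nM(c+2\kappa)$. Choose a positive integer $\theta$ with
$$Q+k-\delta n/2\le\theta\le Q+k.$$
We may assume that $n$ is large, so $\theta$ can be computed from a fixed rational approximation of $\kappa$. The sample occupies the following sites.

| Site | Examples |
|---|---|
| $v$, for each vertex $v$ | one, labeled by the color of $v$ |
| $v'$, for each vertex $v$ | one with each of the $c$ labels |
| $z$, for each triple $z$ | $M$ with each of the $c$ labels |
| $a_j$, for $j=1,2,3$ | $\theta$ with label $j$ |

Thus $m=O(n)$. Join $v$ to $z$ by a link of length $1$ when $v\in z$. Join $v$ to $v'$ by a link of length $2$. Join each of $a_1,a_2$ to $a_3$ and to every $z$ by links of length $2$.

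Let $D$ be the shortest-path metric truncated at $3$. Map each site $s$ to the vector $\gamma(D(s,s'))_{s'}$. The $\ell_\infty$ distances are then $\gamma D$. So a ball contains another site exactly when $D=1$, and two balls meet exactly when $D\le2$.

**Completeness.** Suppose that $S$ hits all triples and $|S|\le k-\delta n$. Define $h$ as follows.

- Set $h=e_j$ on $B(a_j)$ for $j=1,2$. These balls are disjoint and contain no other site.
- Set $h(a_3)=-e_3$, and set $h(v)=-e_{\mathrm{color}(v)}$ for $v\in S$.
- For each triple $z$, pick a vertex of $z\cap S$. Let $h(z)$ be the indicator vector of the other two colors.
- Set $h=0$ elsewhere.

The sites $a_1,a_2,a_3$ cost $-\theta$ in total. The balls of $v$ and $v'$ avoid $B(a_1)\cup B(a_2)$. Hence each $v\in S$ costs $1$, and the other sites $v$ and all sites $v'$ cost $0$.

Each $B(z)$ meets both $B(a_1)$ and $B(a_2)$, so all robust margins at $z$ equal $-1$. Two clean margins at $z$ equal $0$ and the rest equal $-1$. Thus $z$ costs $M(c+2\kappa)$, and
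$$\mathrm{cost}(h)=Q+|S|-\theta\le-\delta n/2.$$
By (3), $\widehat{\mathcal R}_\nu(\tau h)\le\Phi(0)+\overline G(\tau)-\tau\nu_*\delta n/(2m)$. Since $m=O(n)$ and $\overline G(\tau)=o(\tau)$, a small constant $\tau$ gives a constant gap $\varepsilon>0$.

**Soundness.** Suppose that every hitting set has size at least $k$. Let $h$ be $\{0,1\}$-valued, so that all margins lie in $\{-1,0,1\}$.

At any point, the $c$ margins sum to at most $0$. They sum to $2-c\le-1$ if one of them equals $1$. Hence every site $v'$ or $z$ has non-negative cost, and $v'$ costs at least $1$ if $v$ has robust margin $1$. Let $S$ be the set of vertices with robust margin $-1$. Then $v$ and $v'$ together cost at least $\mathbb 1_{v\in S}$.

Let $t_j$ be the robust margin at $a_j$. We have $t_1+t_3\le0$ and $t_2+t_3\le0$, so these three sites cost at least $-\theta\min\{t_1,t_2\}$. If this minimum is at most $0$, the total cost is non-negative.

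Otherwise $t_1=t_2=1$, and all robust margins at each $z$ equal $-1$. The cost of $z$ is then
$$M\Big(c+\kappa\sum_y\big(\rho_h(z,y)+1\big)\Big).$$
The sum equals $2$ if the top score at $z$ is unique, and equals the number of top labels otherwise. If $z\cap S=\emptyset$, all three colors have non-negative margin at $z$, so the sum is at least $3$. Since $M\kappa\ge1$,
$$\mathrm{cost}(h)\ge Q-\theta+|S|+\#\{z:z\cap S=\emptyset\}\ge Q-\theta+k\ge0 .$$
The second inequality holds because adding one vertex from each missed triple turns $S$ into a hitting set. ∎

## F PROOF OF THEOREM 8

The sum loss is unchanged by adding the same number to all scores at a point. For both families, we may thus work with score vectors that sum to zero. On this space, each $N_y$ is a norm. Subtract $(c-1)\inf\Phi$ from $L$; the result is still non-negative.

Choose $\tau_0>0$ with $\zeta=\Phi(2\tau_0)-\inf\Phi>0$. We claim that
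$$L(u,y)<\zeta\ \Longrightarrow\ \text{the margin of $y$ in $u$ exceeds }2\tau_0.\tag{4}$$
For the sum loss, this is immediate. For the constrained loss, a margin of at most $2\tau_0$ gives some $y'\ne y$ with $u_{y'}\ge\max_j u_j-2\tau_0\ge-2\tau_0$, and so $L(u,y)\ge\zeta$.

For $y=1,2$, fix a large multiple $u^y$ of $e_y-\frac1c\mathbf 1$ with $L(u^y,y)\le\zeta/4$.

The distribution has two groups of examples. We give their masses before normalization, and choose $w\ge3$ below.

- Group I has inputs $10\gamma,11\gamma$, labels $1,2$ and masses $1,1$.
- Group II has inputs $-\gamma,0,2\gamma$, labels $1,2,2$ and masses $w,3,1$.

By Lemma 9(a), the groups always contribute at least $1$ and $3$ to $\mathcal A_1^\tau$. These values are also their optimal adversarial errors. It suffices to show that one group eventually contributes an extra unit. The balls of the two groups are disjoint, so a minimizing sequence minimizes the risk of each group separately.

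**Small weights.** Set $h(11\gamma)=u^2$ and $h=u^1$ elsewhere. The risk of group I is then at most $\zeta/2+\nu(N_1+N_2)(u^1-u^2)$. Fix $\nu_0>0$ such that this is at most $3\zeta/4$ for $\nu\le\nu_0$.

For such $\nu$, (4) shows that both clean margins in group I eventually exceed $2\tau_0$. Each input lies in the ball of the other, so both robust margins are below $-2\tau_0$. Group I contributes $2$.

**Large weights.** Let $\nu\ge\nu_0$, and let $C$ be a Lipschitz constant of $L(\cdot,2)$ with respect to $N_1$. Choose $w$, independently of $\nu$, such that
$$w\ge3C/\nu_0\qquad\text{and}\qquad4L(u^1,2)\le w\zeta/4.$$
The constant hypothesis $u^1$ has risk at most $w\zeta/2$ on group II. By (4), eventually $\rho_{h_n}(-\gamma,1)>2\tau_0$.

Let $\omega_1$ and $\omega_2$ be the suprema in the penalties of $h_n$ at $-\gamma$ and at $0$. Replace $h_n$ on $[-2\gamma,\gamma]$ by the constant $h_n(-\gamma)$. These two penalties vanish. The clean loss at $0$ rises by at most $C\omega_1$. The supremum at $2\gamma$ rises by at most $N_2(h_n(\gamma)-h_n(-\gamma))\le2\omega_2$. The risk therefore falls by at least
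$$(\nu w-3C)\,\omega_1+\nu(3-2)\,\omega_2\ge\nu\omega_2 .$$
Since the sequence is minimizing, $\omega_2\to0$, and so $h_n(\gamma)-h_n(-\gamma)\to0$. Eventually $\rho_{h_n}(\gamma,1)>\tau_0$. The point $\gamma$ lies in the balls of both examples with label $2$, so their robust margins are below $-\tau_0$. Group II contributes at least $4$. ∎
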